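\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Dt}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Consistency for Optimal Transport from 1D to 2D]{A Short Consistency Proof for Numerical Optimal Transport from 1D to 2D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cassini and Hamfeldt introduced a finite difference scheme for optimal transport between an interval and a planar region. They stated that it is monotone and consistent, with truncation error $\bO(h_Y^2+h_X/h_Y)$. We give a short, self-contained proof of monotonicity and consistency, based on one identity for the sum of a hat function along a grid column and one summation by parts. Explicit examples show that the original statement needs two corrections. A lower cut-off in the width of the discrete delta function must be inactive, which can always be arranged by rescaling the cost. The sharp truncation error is $\bO(h_Y+h_X/h_Y)$, and it holds where the level curve meets the boundary transversally.
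\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Optimal transport asks for the cheapest way to rearrange one density into another. When the densities live on an interval $X$ and a planar set $Y$, McCann and Pass~\cite{MP} describe the transport potential by a Monge-Amp\`ere type equation. This equation involves an integral over a curve in $Y$ that depends on the unknown.

Cassini and Hamfeldt~\cite{CH} discretise the equation using upwind differences of spacing $h_X$ in $X$ and a discrete delta function on a grid of spacing $h_Y$ in $Y$. Their main result~\cite[Lemmas~8 and~9]{CH} states that the scheme is monotone, that it is consistent when $h_X/h_Y\to0$, and that its formal truncation error is
\begin{equation}\label{eq:claimed}
\bO(h_Y^2+h_X/h_Y).
\end{equation}
Their argument compares the fully discrete sum with a semi-discrete one. For the accuracy of the semi-discrete sum, which is the main difficulty, it appeals to~\cite{ETT}.

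In this article, we estimate the fully discrete sum directly. The error made in one grid column need not be small. However, up to a negligible remainder, it is a slowly varying multiple of a second difference across neighbouring columns, so the errors cancel on summation by parts. The proof uses only calculus and quotes no result on discrete delta functions.

We do not prove the result exactly as printed, because two parts of it are false under the hypotheses of~\cite{CH}.
\begin{enumerate}
\item The width of the discrete delta function in~\cite{CH} is cut off from below at $h_Y$. When the cut-off is active, the scheme can be inconsistent (Section~\ref{sec:floor}). Multiplying the cost by a constant makes it inactive and leaves the optimal map unchanged. After this normalisation, we prove consistency at every point with no further hypothesis.
\item The bound~\eqref{eq:claimed} fails when $h_X=o(h_Y^2)$, even for constant densities and a bilinear cost (Section~\ref{sec:sharp}). We prove the sharp bound $\bO(h_Y+h_X/h_Y)$, which is equivalent to~\eqref{eq:claimed} when $h_X\gtrsim h_Y^2$. A uniform rate also needs a condition on how the curve meets $\partial Y$, and transversality suffices.
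\end{enumerate}

\section{Monotone Schemes and Discrete Delta Functions}\label{sec:background}

We use the notions of Barles and Souganidis~\cite{BS}. Write $F^h_i[v]$ for a scheme evaluated on a function $v$ at the node $x_i$, and $F_*$, $F^*$ for the lower and upper semicontinuous envelopes of an operator $F(x,p,q)$.

\begin{definition}[Monotonicity]
A scheme is \emph{monotone} if $F_i^h[v]$ is a non-decreasing function of $v_i$ and of the differences $v_i-v_{i\pm1}$.
\end{definition}

\begin{definition}[Consistency]
A scheme is \emph{consistent} with $F$ if, for every smooth $v$,
\[
F_*(x,v'(x),v''(x))\le\liminf F_i^h[v+\xi]\le\limsup F_i^h[v+\xi]\le F^*(x,v'(x),v''(x))
\]
whenever the grids are refined, the constants $\xi$ tend to $0$, and the interior nodes $x_i$ tend to $x$.
\end{definition}

The scheme of~\cite{CH} replaces the Dirac measure by the hat function
\[
\delta_\epsilon(t)=\epsilon^{-2}(\epsilon-\abs{t})^+.
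\]
Tornberg and Engquist~\cite{TE} showed that sampling $\delta_\epsilon(\phi)$ on a planar grid of spacing $h$ can give $\bO(1)$ errors when $\epsilon$ is a fixed multiple of $h$. Engquist, Tornberg and Tsai~\cite{ETT} introduced the variable width $\epsilon=h\abs{\nabla\phi}_1$, where $\abs{a}_1=\abs{a_1}+\abs{a_2}$, and motivated it by an analysis of straight interfaces. That work is the closest to ours, and we claim no novelty for the width or for the expectation that it gives first-order accuracy.

Related ideas appear in the analysis of other discrete delta functions. Beale~\cite{Beale} sums along grid lines to analyse the rule of Smereka~\cite{Smereka}. Towers~\cite{Towers} treats delta functions built from finite differences, for which summation by parts is natural. Fourier methods are used in~\cite{ZT,ZRRT}. Our column identity, Lemma~\ref{lem:column}, is an instance of the classical Euler--Maclaurin formula. What we add is the observation that, for the width of~\cite{ETT}, its remainder telescopes along an arbitrary $C^2$ curve, however often the slope changes sign.

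\section{PDE Formulation}\label{sec:pde}

As in~\cite{CH}, $X$ is a closed interval and $Y$ is a closed square, which we translate to $[0,D]^2$. The cost is $c(x,y)$, and the densities on $X$ and $Y$ are $f$ and $g$.

\begin{hypothesis}[Hypotheses on the data]\label{hyp}
\leavevmode
\begin{enumerate}
\item[(H1)] $c\in C^4(X\times Y)$.
\item[(H2)] $\abs{\nabla_yc_x}$ is bounded away from zero.
\item[(H3)] $f\in C^0(X)$ and $g\in C^2(Y)$ are positive.
\end{enumerate}
\end{hypothesis}

The remaining hypothesis of~\cite{CH}, on the regularity of the solution, is not needed. We extend $c$ and $g$ so that Hypothesis~\ref{hyp} holds on the closure of a slightly larger open square $U\supset Y$.

Let $\Gamma(x,p)=\{y\in U\mid p+c_x(x,y)=0\}$, and let $H_1$ denote arc length. The equation is $F(x,u',u'')=0$, where
\begin{equation}\label{eq:F}
F=f(x)-I(x,p,q),\qquad
I(x,p,q)=\int_{\Gamma(x,p)\cap Y}\frac{(q+c_{xx})^+g}{\abs{\nabla_yc_x}}\,dH_1 .
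\end{equation}
This is~\cite[(25)]{CH}. It is written in~\cite[(32)]{CH} as an integral against $\delta(p+c_x)$, with a weight $\psi$ that simplifies to $g$.

The operator can be discontinuous where the curve runs along $\partial Y$. We measure contact with the boundary by
\[
\ell(x,p;r)=H_1\{y\in\Gamma(x,p)\mid\dist(y,\partial Y)\le r\}.
\]
Call $(x,p)$ \emph{transversal} if $\Gamma(x,p)$ is nowhere tangent to a closed side of $Y$. In that case, wherever the curve meets a side, the coordinate normal to that side has non-zero derivative along the curve. By compactness,
\begin{equation}\label{eq:transversal}
\ell(x',p';r)\le Cr\quad\text{for small $r$ and all $(x',p')$ near $(x,p)$.}
\end{equation}
For each $x$, almost every $p$ is transversal, by Sard's theorem on the four sides.

\section{Numerical Method}\label{sec:method}

\subsection{Discretisation of domains}
The nodes of $X$ are $x_i=x_0+ih_X$ for $0\le i\le N$. With $h_Y=D/M$ and $y_{jk}=(jh_Y,kh_Y)$ for $j,k\in\Z$, the nodes of $Y$ are those with $0\le j,k\le M$. We write $\Dt^+$, $\Dt^-$ and $\Dt_{xx}$ for the usual forward, backward and centred second differences in $x$.

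\subsection{Discretisation of ODE}
For $0<i<N$, the scheme is
\begin{align}
F_i^h[v]&=f(x_i)-S_i[v]+(h_Y^2+h_X/h_Y)v_i,\label{eq:scheme}\\
S_i[v]&=h_Y^2\sum_{j,k=0}^M(\Dt_{xx}v_i+c_{xx})^+\,g\,\delta_\epsilon(\rho),\notag
\end{align}
where the summand is evaluated at $(x_i,y_{jk})$ and
\begin{equation}\label{eq:width}
\rho=\max\{\Dt^-v_i+c_x,\,-\Dt^+v_i-c_x,\,0\},\qquad \epsilon=h_Y\abs{\nabla_yc_x}_1 .
\end{equation}

The width is printed in~\cite[(38)]{CH} as $h_Y\max\{\|\nabla_yc_x\|_{L^1(Y)},1\}$. We read this norm as the pointwise norm $\abs{\cdot}_1$, since the width is described there as spatially varying and is taken from~\cite{ETT}. The printed width then equals~\eqref{eq:width} provided that $\abs{\nabla_yc_x}_1\ge1$. By (H2), this can always be arranged by replacing $(c,u)$ with $(\lambda c,\lambda u)$ for a large constant $\lambda$, which preserves the equation. With the width~\eqref{eq:width}, no normalisation is needed.

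\subsection{Boundary conditions}
The two boundary rows are
\begin{equation}\label{eq:bc}
\begin{split}
F_0^h[v]&=-\Dt^+v_0+\inf_{y\in Y}\{-c_x(x_0,y)\}+h_Xv_0,\\
F_N^h[v]&=\Dt^-v_N-\sup_{y\in Y}\{-c_x(x_N,y)\}+h_Xv_N.
\end{split}
\end{equation}
(The second row of~\cite[(40)]{CH} misprints $x_N$ as $x_0$.) By Taylor's theorem, they approximate the corresponding Neumann conditions with error $\bO(h_X)$.

\subsection{Consistency and monotonicity}

\begin{lemma}[Monotonicity]
Under Hypothesis~\ref{hyp}, the scheme~\eqref{eq:scheme}--\eqref{eq:bc} is monotone.
\end{lemma}

\begin{proof}
Increasing $v_i-v_{i\pm1}$ cannot increase $\Dt_{xx}v_i$ or decrease $\rho\ge0$. Each term of $S_i$ is therefore a product of non-negative, non-increasing functions of these differences. All other terms are affine with non-negative coefficients.
\end{proof}

\begin{theorem}[Consistency]\label{thm:main}
Assume Hypothesis~\ref{hyp}, and let $h_Y\to0$ and $h_X/h_Y\to0$. Then the scheme is consistent with~\eqref{eq:F}. For $v\in C^3(X)$, the truncation error at interior nodes satisfies
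\begin{equation}\label{eq:rate}
\abs{F_i^h[v]-F(x_i,v'(x_i),v''(x_i))}\le C\Big(h_Y+\frac{h_X}{h_Y}+\ell(x_i,v'(x_i);Ch_Y)\Big),
\end{equation}
where $C$ depends only on $v$ and the data. In particular, it is $\bO(h_Y+h_X/h_Y)$ uniformly near every $x$ for which $(x,v'(x))$ is transversal.
\end{theorem}

The proof rests on the following identity. Let $\beta$ be the $1$-periodic Lipschitz function with $\beta(t)=\frac12t(1-t)$ on $[0,1]$.

\begin{lemma}[Column sums]\label{lem:column}
For $t,m\in\R$ and $w=1+\abs{m}$,
\[
\sum_{k\in\Z}\delta_w(k-t)=1+\frac{\beta(t+m)-2\beta(t)+\beta(t-m)}{w^2}.
\]
\end{lemma}

\begin{proof}
The measure $\beta''+1$ consists of unit masses at the integers. Integrating $\delta_w(\cdot-t)$ against it, twice by parts, gives the formula with numerator $\beta(t+w)-2\beta(t)+\beta(t-w)$. Periodicity replaces $w$ by $\abs{m}$ in this numerator, and symmetry replaces $\abs{m}$ by $m$.
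\end{proof}

We will take $m$ to be the slope of the curve. Then $t\pm m$ are, to first order, its heights in the two neighbouring columns.

To state the resulting estimate, we set $h=h_Y$ and suppress $x$. Let $\phi\in C^2(U)$ satisfy $1/L\le\abs{\nabla\phi}\le L$ and $\abs{D^2\phi}\le L$. Let $G:U\to[0,L]$ be $L$-Lipschitz, and let $\rho$ satisfy $\big|\rho-\abs{\phi}\big|\le\theta h$ at the nodes of $Y$, where $0\le\theta\le1$. With $\Gamma=\{\phi=0\}$ and $\epsilon=h\abs{\nabla\phi}_1$, define
\[
S=h^2\sum_{j,k=0}^M\big(G\,\delta_\epsilon(\rho)\big)(y_{jk}),\qquad
J(A)=\int_{\Gamma\cap A}\frac{G}{\abs{\nabla\phi}}\,dH_1 .
\]
Let $Y_r$ be the closed $r$-neighbourhood of $Y$, and $\ell(r)$ the length of the part of $\Gamma$ within distance $r$ of $\partial Y$.

\begin{lemma}[Quadrature]\label{lem:quad}
There is a constant $C=C(L,Y,U)$ such that, for $h\le1/C$,
\[
J(Y)-CE\le S\le J(Y_{Ch})+CE,\qquad E=h+\theta+\min\{\sqrt h,\ell(Ch)\}.
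\]
\end{lemma}

\begin{proof}
\emph{Step 1: Localisation.} By a partition of unity, we may assume that $G$ is supported in a disc $B$ of small fixed radius, and that $\phi$ is defined on the concentric disc $3B$. After possibly exchanging the axes, $\abs{\partial_2\phi}\ge1/(\sqrt2L)$ at the centre. Outside $2B$, use a cut-off to join $\phi$ to its linear Taylor polynomial at the centre. This changes neither $S$ nor $J$. For a small enough radius, it gives $\abs{\partial_2\phi}\ge1/(2L)$ on all of $\R^2$, with bounded first and second derivatives. Thus $\Gamma$ is a graph $y_2=\gamma(y_1)$ with $\gamma'$ and $\gamma''$ bounded.

For $j\in\Z$, let $\Gamma_j$ be the arc over $[jh,(j+1)h)$, let $z_j$ be its left endpoint, and put
\[
t_j=\frac{\gamma(jh)}{h},\quad m_j=\gamma'(jh),\quad w_j=1+\abs{m_j},\quad b_j=\abs{\partial_2\phi(z_j)},\quad a_j=\frac{G(z_j)}{b_j}.
\]
Only $\bO(1/h)$ columns come near $B$, and the others contribute nothing below.

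\emph{Step 2: Linearisation.} At a node $y_{jk}\in B\cap Y$, both $\delta_\epsilon(\rho)$ and $\delta_{w_j}(k-t_j)$ vanish unless $k-t_j=\bO(1)$. In that range, Taylor's theorem at $z_j$ gives
\[
\rho=hb_j\big(\abs{k-t_j}+\bO(h+\theta)\big),\qquad\epsilon=hb_j\big(w_j+\bO(h)\big).
\]
The function $(w,t)\mapsto\delta_w(t)$ is homogeneous of degree $-1$ and Lipschitz for $w\ge\frac12$. Since also $G(y_{jk})=G(z_j)+\bO(h)$, we obtain
\begin{equation}\label{eq:linear}
S=h\sum_ja_j\sum_{k:\,y_{jk}\in Y}\delta_{w_j}(k-t_j)+\bO(h+\theta).
\end{equation}

\emph{Step 3: Summation by parts.} Put $d_j=\beta(t_{j+1})-\beta(t_j)$. Since $t_{j\pm1}=t_j\pm m_j+\bO(h)$, we have $d_j=\bO(\abs{m_j}+h)$, and Lemma~\ref{lem:column} gives
\[
\sum_{k\in\Z}\delta_{w_j}(k-t_j)=1+\frac{d_j-d_{j-1}}{w_j^2}+\bO(h).
\]
Multiply by $ha_j$ and sum over a set of columns $\J\subset\Z$. The first term is a Riemann sum: $ha_j=J(\Gamma_j)+\bO(h^2)$, because $dH_1/\abs{\nabla\phi}=dy_1/\abs{\partial_2\phi}$ on $\Gamma$. Sum the second term by parts, noting that $a_j/w_j^2$ changes by $\bO(h)$ from one column to the next. The result is
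\begin{equation}\label{eq:key}
h\sum_{j\in\J}a_j\sum_{k\in\Z}\delta_{w_j}(k-t_j)
=J\Big(\bigcup_{j\in\J}\Gamma_j\Big)+\bO\Big(h+h\sum_{j\in\partial\J}a_j\abs{m_j}\Big),
\end{equation}
where $j\in\partial\J$ means that exactly one of $j$ and $j+1$ lies in $\J$. If $B$ lies in the interior of $Y$, then~\eqref{eq:linear} and~\eqref{eq:key} with $\J=\Z$ already finish the proof.

\emph{Step 4: The boundary.} For a large constant $C_1$, let
\[
\E=\{j\mid a_j\ne0,\ \dist(z_j,\partial Y)\le C_1h\},\qquad R=h\sum_{j\in\E}\abs{m_j}.
\]
We use the sets $\J=\{j\mid\Gamma_j\cap Y_r\ne\emptyset\}$ with $r=h\sup_jw_j$ and with $r=0$. In both cases, $z_j$ is within $\bO(h)$ of $\partial Y$ for $j\in\partial\J$, so the error in~\eqref{eq:key} is $\bO(h+R)$.

The first set contains every column that contributes to~\eqref{eq:linear}. Completing these columns can only increase the sum, so $S\le J(Y_{Ch})+\bO(h+\theta+R)$.

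For the lower bound, discard the columns outside the second set. A remaining column has $0\le j\le M$ and $\dist(t_j,[0,M])\le\abs{m_j}+\bO(h)$. Its missing nodes, with $k\le-1$ or $k\ge M+1$, therefore satisfy $\abs{k-t_j}\ge1-\abs{m_j}-\bO(h)$, and hence
\[
\delta_{w_j}(k-t_j)\le2\abs{m_j}+\bO(h).
\]
They contribute only when $j\in\E$, and at most $\bO(1)$ of them do so in each column. Completing the columns thus costs $\bO(h+R)$, and $S\ge J(Y)-\bO(h+\theta+R)$.

It remains to bound $R$. For $j\in\E$, the arc $\Gamma_j$ has length at least $h$ and lies in $2B$ within $Ch$ of $\partial Y$. Hence $R=\bO(\ell(Ch))$. Also, only $\bO(1)$ columns are near a vertical side. So $R\le\bO(h)+\int\abs{\gamma'}$, where the integral is over the points of a bounded interval at which $\gamma$ is within $Ch$ of $0$ or $D$. Cut this interval into $\bO(h^{-1/2})$ pieces of length $\sqrt h$. On each piece, either $\gamma$ is monotone, or $\gamma'$ has a zero and is $\bO(\sqrt h)$. Either way the piece contributes $\bO(h)$, so $R=\bO(\sqrt h)$.
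\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v\in C^2(X)$, $p_i=v'(x_i)$ and $q_i=\Dt_{xx}v_i$. Apply Lemma~\ref{lem:quad} with
\[
\phi=p_i+c_x(x_i,\cdot),\qquad G=(q_i+c_{xx}(x_i,\cdot))^+g,\qquad\theta=\|v''\|_\infty\,h_X/h_Y .
\]
The condition on $\rho$ holds because $\abs{\phi}=\max\{\phi,-\phi,0\}$ and $\abs{\Dt^\pm v_i-p_i}\le h_X\|v''\|_\infty$. We then have $S=S_i[v]$ and $J(Y)=I(x_i,p_i,q_i)$, and $E\to0$ uniformly in $i$.

Let $x_i\to x$, so that $(p_i,q_i)\to(p,q)=(v'(x),v''(x))$. The lower bound gives $\liminf S_i[v]\ge I_*(x,p,q)$. For the upper bound, fix a small $r>0$ and a continuous $\chi$ with $1_{Y_r}\le\chi\le1_{Y_{2r}}$. Eventually $J(Y_{Ch})\le\int_\Gamma\chi G/\abs{\nabla\phi}\,dH_1$, and this integral is continuous in $(x_i,p_i,q_i)$ by the implicit function theorem. Passing to the limit and then letting $r\to0$ gives $\limsup S_i[v]\le I(x,p,q)\le I^*(x,p,q)$. Since $f$ is continuous and the last term of~\eqref{eq:scheme} tends to zero, also for $v+\xi$, the scheme is consistent.

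If $v\in C^3(X)$, then $q_i=v''(x_i)+\bO(h_X)$. Moreover, $I$ is Lipschitz in $q$ and $J(Y_r)-J(Y)=\bO(\ell(r))$. Lemma~\ref{lem:quad} now gives~\eqref{eq:rate}, and~\eqref{eq:transversal} gives the final assertion.
\end{proof}

\begin{remark}
The computations in~\cite{CH} also use other compact targets inside the grid square, with $g$ extended by zero. Suppose that Hypothesis~\ref{hyp} holds on a neighbourhood of such a target $Y$. In Step~4, bound the weight of each missing node by $1$ and omit the $\sqrt h$ estimate. The proof then uses nothing about the shape of $Y$, so~\eqref{eq:rate} still holds.
\end{remark}

\section{Examples}\label{sec:examples}

The examples show why the statement in~\cite{CH} had to be changed; the proof above does not depend on them. In the first two, $M$ and $N$ are even and
\[
X=[0,1],\quad Y=[0,1]^2,\quad f=g=1,\quad c=-\lambda xy_2,\quad u=\tfrac\lambda2\big(x^2-\tfrac14\big).
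\]
All hypotheses of~\cite{CH} hold, and $u$ solves both the equation and the Neumann conditions. The pointwise and integral readings of $\|\nabla_yc_x\|_{L^1(Y)}$ both give $\lambda$. At the node $x_i=\frac12$, the curve is the transversal line $y_2=\frac12$, and
\[
u_i=0,\qquad \Dt_{xx}u_i=\lambda,\qquad \rho=\lambda\big(\abs{y_2-\tfrac12}-\tfrac12h_X\big)^+ .
\]

\subsection{The truncation error}\label{sec:sharp}
Take $\lambda=1$ and $h_X\le h_Y$. The printed width and~\eqref{eq:width} both equal $h_Y$. In each of the $M+1$ columns, $h_Y\delta_\epsilon(\rho)$ is $1$ at $k=M/2$, is $h_X/(2h_Y)$ at $k=M/2\pm1$, and vanishes elsewhere. Therefore
\[
F_i^h[u]=1-(1+h_Y)\Big(1+\frac{h_X}{h_Y}\Big)=-\Big(h_Y+\frac{h_X}{h_Y}+h_X\Big).
\]
Both terms of $\bO(h_Y+h_X/h_Y)$ are attained. In particular,~\eqref{eq:claimed} fails when $h_X=o(h_Y^2)$, which includes the scaling $h_X\approx h_Y^3$ recommended in~\cite{CH}.

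The same data show that the term $\ell$ cannot be dropped from~\eqref{eq:rate}. For $v=\frac12(x-\frac12)^2$ and $x_i=\frac12-h_X$, the curve misses $Y$, so $I=0$. However, $S_i[v]=(1+h_Y)(1-h_X/(2h_Y))\to1$.

\subsection{An active cut-off}\label{sec:floor}
Take $\lambda=\frac23$ and use the printed width, which is $h_Y$. As $h_Y\to0$ and $h_X/h_Y\to0$,
\[
S_i[u]\to\lambda\sum_{k\in\Z}(1-\lambda\abs{k})^+=\frac{10}9 .
\]
The residual tends to $-\frac19$ at a point where $F$ is continuous and zero. Without the normalisation, the printed scheme is therefore inconsistent.

\subsection{A curved level set}
The term $h_Y$ in Section~\ref{sec:sharp} comes from the two end columns. Changing the boundary weights would still not give a second-order bound that is uniform in the level. We show this with Poisson summation, in the spirit of~\cite{ZRRT}.

On the grid $h\Z^2$, take $\phi=y_2-y_1-\frac12y_1^2-\tau h$ with $0\le\tau\le1$, and $\rho=\abs{\phi}$. Let $G=a(y_1)b(y_2)$, where $a,b\ge0$ are smooth with compact support, $a$ is supported in $(-\frac12,\frac12)$, $a(0)=1$, and $b=1$ on $[-1,1]$. For small $h$, the exact integral is $\int a$ for every $\tau$, and the sum is
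\[
S(\tau)=h\sum_ja(jh)\sum_k\delta_{2+jh}\big(k-j-\tfrac12j^2h-\tau\big).
\]
Put $A(s)=a(s)\sin^2(\pi s)/(\pi(2+s))^2$. The Fourier transform of the hat function and Poisson summation give
\[
\int_0^1S(\tau)e^{-2\pi i\tau}\,d\tau=h\sum_jA(jh)e^{\pi ij^2h}=\sum_{n\in\Z}\int A(s)e^{\pi i(s^2-2ns)/h}\,ds .
\]
For $n\ne0$, two integrations by parts bound the integral by $\bO(h^2/n^2)$. For $n=0$, since $A(s)=s^2/4+\bO(s^3)$, stationary phase gives the modulus $h^{3/2}/(8\pi)+\bO(h^2)$. Hence
\[
\sup_{0\le\tau\le1}\abs{S(\tau)-\int a}\ge\frac{h^{3/2}}{8\pi}-\bO(h^2),
\]
although the integrand is smooth and no boundary is involved.

\section{Conclusions}

Once its cut-off is made inactive, the scheme of Cassini and Hamfeldt is monotone and consistent. Consistency follows from the exact column sum of the hat function and a summation by parts, and it holds even where the level curve runs along the boundary of the square. At transversal points the sharp truncation error is $\bO(h_Y+h_X/h_Y)$. The two terms balance at $h_Y\approx h_X^{1/2}$, where the error is $\bO(h_X^{1/2})$. As in~\cite{CH}, convergence of the discrete solutions is not addressed here.

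\begin{thebibliography}{10}

\bibitem{BS}
G.~Barles and P.~E. Souganidis.
Convergence of approximation schemes for fully nonlinear second order equations.
\emph{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{Beale}
J.~T. Beale.
A proof that a discrete delta function is second-order accurate.
\emph{J. Comput. Phys.}, 227:2195--2197, 2008.

\bibitem{CH}
M.~A. Cassini and B.~Froese Hamfeldt.
Numerical optimal transport from 1D to 2D using a non-local Monge-Amp\`ere equation.
arXiv:2307.06820, July 2023. Statement and equation numbers refer to this version.

\bibitem{ETT}
B.~Engquist, A.-K. Tornberg, and R.~Tsai.
Discretization of Dirac delta functions in level set methods.
\emph{J. Comput. Phys.}, 207:28--51, 2005.

\bibitem{MP}
R.~J. McCann and B.~Pass.
Optimal transportation between unequal dimensions.
\emph{Arch. Ration. Mech. Anal.}, 238:1475--1520, 2020.

\bibitem{Smereka}
P.~Smereka.
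The numerical approximation of a delta function with application to level set methods.
\emph{J. Comput. Phys.}, 211:77--90, 2006.

\bibitem{TE}
A.-K. Tornberg and B.~Engquist.
Numerical approximations of singular source terms in differential equations.
\emph{J. Comput. Phys.}, 200:462--488, 2004.

\bibitem{Towers}
J.~D. Towers.
A convergence rate theorem for finite difference approximations to delta functions.
\emph{J. Comput. Phys.}, 227:6591--6597, 2008.

\bibitem{ZT}
S.~Zahedi and A.-K. Tornberg.
Delta function approximations in level set methods by distance function extension.
\emph{J. Comput. Phys.}, 229:2199--2219, 2010.

\bibitem{ZRRT}
Y.~Zhong, K.~Ren, O.~Runborg, and R.~Tsai.
Error analysis for the implicit boundary integral method.
arXiv:2312.07722, 2023.

\end{thebibliography}

\end{document}
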